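# DP-LARAC: Near-Linear Time Approximation for Min-Sum Dynamic Programs under a Fixed Number of Additive Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A min-sum dynamic program can be modeled as a directed hypergraph of size $m$ whose derivations are its solutions. Let each arc carry a cost and $k$ delays, all non-negative integers. The Constrained Shortest Derivation (CSD($k$)) problem is to find a cheapest derivation that obeys given bounds on its $k$ delays. It contains the constrained shortest path problem. For every fixed $k$ we give a deterministic algorithm that finds a derivation of at most optimal cost and exceeds each bound by a factor of at most $1+\epsilon$. Its running time is $m\epsilon^{-2k}$ times a factor polylogarithmic in $m$, $1/\epsilon$, the delay bounds and an upper bound on the optimal cost. The hypergraph may have any depth and may contain cycles. If it is acyclic, lower bounds on the delays are also allowed. We prove that, under the $(\min,+)$-convolution hypothesis, no algorithm with these guarantees that is near-linear in $m$ has a smaller exponent than $2k$.

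## 1 Introduction

The CSP($k$) problem asks for a minimum cost path subject to $k$ additive delay bounds. Two kinds of algorithms have been developed for it. Lagrangian methods need few shortest path computations, but the duality gap prevents them from guaranteeing a path that is both nearly optimal and nearly feasible. Approximation schemes give such a guarantee, but the classical ones lose a factor of order $n/\epsilon$ per constraint on an $n$-node graph [8], [9], [14].

Xiao, Thulasiraman and Xue [20] proposed GEN-LARAC, an algorithm of the first kind. They noted that it extends to the general class of Blokh and Gutin [5], since it only needs a solver for the unconstrained problem. This raises the question studied here. Beyond paths, can $k$ constraints be added with a guarantee on the solution, at nearly the running time of the unconstrained solver?

For paths there has been much progress. Bernstein [4] gave an almost-linear time bicriteria scheme for undirected graphs. Ashvinkumar, Bernstein and Karczmarz [2] broke the $mn$ bound for directed graphs. The closest result to ours is that of Ashvinkumar [1], who obtained a deterministic near-linear time scheme for directed graphs. For a cost and $k$ delays, it approximates all $k+1$ criteria in time $\tilde O(m\epsilon^{-(4k+5)})$, where logarithms of the weights are suppressed.

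Many dynamic programs are not path problems, because they add the solutions of two subproblems. Parsing, polygon triangulation and the construction of search trees are examples. Their common model is a directed hypergraph [15], and Knuth's extension of Dijkstra's algorithm [11] solves the unconstrained problem in near-linear time.

The general techniques for adding constraints round or trim the tables at every step [10], [19], and the errors accumulate. If solutions have up to $n$ arcs, direct rounding takes $O(m(n/\epsilon)^{2k})$ time. Henzinger et al. [10] reach near-linear time for monotone programs of small depth. General depth reduction [18] enlarges the program polynomially. Bamas, Li and Rohwedder [3] allow arbitrarily many constraints, with a violation factor that grows with the instance.

In this paper we remove the dependence on depth. For fixed $k$, our algorithm DP-LARAC runs in time $m\epsilon^{-2k}$ up to a polylogarithmic factor in the size and the numerical data, and it loses nothing in the cost. For example, take parsing a word of length $n$ with a fixed grammar in Chomsky normal form and polynomially bounded weights. The time is $\tilde O(n^3\epsilon^{-2k})$, against $O(n^{3+2k}\epsilon^{-2k})$ by direct rounding. The special case CSP($k$) improves on [1] both in the exponent of $1/\epsilon$ and in keeping the cost exact.

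The algorithm rests on three ideas.

1. The remaining budget is rounded at random, but only after an arc has been chosen. The minimization therefore cannot exploit lucky roundings.
2. When a small subproblem is split off, the grid step is proportional to the square root of its delay, down to a minimum step. Splits of all sizes then take the same amount of work.
3. The choices inside one grid box are resolved by a Lagrangian function that is local to the box. Its multipliers are finite differences of the table.

Several ingredients are borrowed. Unbiased random moves between grid points come from Markov chain approximation in control [13]. We use heavy paths [17] and pessimistic estimators [16]. Solving grammar equations through a sequence of path problems appears in [7]. Our lower bound follows the approach used for knapsack in [6], [12].

Sect. 2 defines the problem and states the algorithmic results. Sect. 3 presents and analyzes DP-LARAC. Sect. 4 proves the conditional lower bound, and Sect. 5 concludes.

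## 2 Problem Definition and Preliminaries

Consider a directed hypergraph $H(N,E)$. Each arc $e$ has a head node, a list of tail nodes, an integer cost $c_e\ge0$ and a delay vector $W_e\in\mathbb Z_{\ge0}^k$. An arc with no tails is called *terminal*. The size $m$ is the total number of nodes, arcs and tail entries. We call $H$ *acyclic* if its nodes can be ordered so that the tails of every arc precede its head.

A *derivation* of a node $v$ is a finite tree that consists of an arc with head $v$ and a derivation of each of its tails. For a derivation $T$ define

$$c(T)=\sum_{e\in T}c_e,\qquad D(T)=(d_1(T),\dots,d_k(T))=\sum_{e\in T}W_e,$$

where arcs are counted with multiplicity.

We are given a root $v_0$ and integers $0\le r_i^-\le r_i$ with $r_i\ge1$. A derivation of $v_0$ is *feasible* if $r_i^-\le d_i(T)\le r_i$ for all $i$. It is *$\epsilon$-feasible* if

$$r_i^--\epsilon r_i\le d_i(T)\le(1+\epsilon)r_i,\qquad i=1,\dots,k .$$

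The CSD($k$) problem is to find a feasible derivation of minimum cost. We denote this cost by $OPT$, with $OPT=\infty$ if there is none. We treat two cases.

- **Case A:** $H$ is arbitrary and all $r_i^-$ are $0$.
- **Case B:** $H$ is acyclic and the $r_i^-$ are arbitrary.

Throughout, $k\ge1$ is fixed and $1/\epsilon$ is a positive integer. Let $R=\max_i r_i$. Given a positive integer $U$, put

$$B=\lceil\log_2(48k^2mRU/\epsilon)\rceil .$$

Time is measured on a RAM with $O(B)$-bit words.

**Theorem 1.** *Let $k$ be fixed. Given an instance in Case A or Case B, and given $\epsilon$ and $U$, a deterministic algorithm running in time $m\epsilon^{-2k}B^{O(k)}$ either returns an $\epsilon$-feasible derivation of cost at most $OPT$, or correctly reports that $OPT\ge U$.*

A derivation can be exponentially large. It is returned in a compressed form, from which it can be written out in $B^{O(1)}$ time per arc. If the instance is feasible, a suitable $U$ can be found by starting from $2$ and squaring repeatedly.

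**Corollary 1.** *Let $k$ be fixed.*

*(a) For a feasible CSP($k$) instance with $n$ nodes and non-negative integer link costs at most $C$, an $\epsilon$-feasible path of cost at most $OPT$ can be found within the time of Theorem 1, with $U=nC+1$.*

*(b) Consider a feasible instance in Case B with integer costs of either sign, in which every derivation of every node has cost in $[-C,C]$. An $\epsilon$-feasible derivation of cost at most $OPT$ can be found within the time of Theorem 1, with $U=2C+1$.*

*Proof.* (a) Turn link $(u,v)$ into an arc with head $u$ and tail $v$, and put a terminal arc of zero cost and delay at the target. The derivations of the source are the walks to the target. Any path that uses only links of the returned walk is at least as good in every criterion.

(b) Delete the nodes that have no derivation, together with their arcs. Compute the least cost $p(v)$ of a derivation of each remaining node $v$. Add to each $c_e$ the values $p$ of its tails and subtract that of its head. The new costs are non-negative, and the cost of every derivation of $v_0$ drops by exactly $p(v_0)$. □

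For $k\ge2$ some violation is unavoidable unless P = NP, since deciding feasibility is NP-hard even for paths. For $k=1$ the error can be moved to the objective.

**Theorem 2.** *Let $k=1$, let costs and delays be non-negative integers, and suppose some derivation of $v_0$ has delay at most $r$. Among such derivations, one of cost at most $1+\epsilon$ times the minimum can be found in time $m\epsilon^{-2}\log^{O(1)}(2mrU/\epsilon)$, where $U\ge1$ is a given upper bound on the optimum. If $H$ is acyclic, the same holds for cost at least $1-\epsilon$ times the maximum.*

*Proof.* See Appendix. □

To prove Theorem 1 we first transform the instance. Round $U$ up to a power of two.

1. For each non-terminal arc, move its delay to a new terminal arc at a new node, and add that node to its tails. Split long tail lists by introducing further nodes. Now every arc is terminal, unary or binary, and only terminal arcs have delays.
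2. Compute the least cost $Z(u)$ of a derivation of $u$ with delay vector $0$, ignoring values of $U$ or more. This is an unconstrained problem with non-negative costs, which Knuth's algorithm [11] solves in $O(m\log m)$ operations.
3. For each binary arc, add a copy with its tails exchanged. For each binary arc $e$ with tails $(u,u')$ and $Z(u')<U$, add a unary arc with the same head, tail $u$ and cost $c_e+Z(u')$.
4. Delete all arcs of cost at least $U$. Delete the terminal arcs whose delay vector is $0$ or exceeds some $r_i$.

**Lemma 1.** *The new hypergraph has size $O(m)$ and is acyclic if $H$ is. Each of its derivations of $v_0$ expands to an original derivation with the same cost and delays. Each feasible original derivation with cost below $U$ and nonzero delay vector gives a new derivation with the same delays and no greater cost.*

*Proof.* Step 1 gives a bijection between derivations. A unary arc from step 3 expands to the binary arc together with the derivation attaining $Z(u')$. Conversely, take a derivation with nonzero delay vector. Each maximal subderivation of delay $0$ hangs from a binary arc whose other subderivation has nonzero delay. Replace that arc and the subderivation of delay $0$ by the corresponding unary arc. □

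If all $r_i^-$ are $0$ and $Z(v_0)<U$, we set the derivation attaining $Z(v_0)$ aside. We return it at the end unless a cheaper one is found. It therefore suffices to prove Theorem 1 for the transformed instance.

Finally, divide all $i$th delays and bounds by $r_i$, so that the upper bounds become $1$. The symbol $R$ keeps its original value. Write $\langle x\rangle=x_1+\dots+x_k$. Every terminal arc now has $\langle W_e\rangle\ge1/R$. Hence a feasible derivation has $1/R\le\langle D(T)\rangle\le k$ and at most $kR$ terminal arcs.

We write $\lceil x\rceil_g$ and $\lfloor x\rfloor_g$ for coordinatewise rounding to multiples of $g$, and $\mathbf e_i$ for the $i$th unit vector. In Case A let $\Pi$ be the set of linear forms $x\mapsto x_i$. In Case B let it also contain the forms $x\mapsto-x_i$.

## 3 DP-LARAC for the CSD($k$) Problem

### 3.1 Scales and Random Steps

Let $\delta$, $\sigma$ and $\zeta$ be the largest powers of two, chosen in this order, that satisfy

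$$\delta\le\frac{\epsilon}{104kB},\qquad \sigma\le\Big(\frac{\delta}{4kB}\Big)^2,\qquad \zeta\le\frac1{12kR}. \tag{1}$$

Thus $1/\sigma=O(B^4/\epsilon^2)$.

A *scale* is a power of two $t$ with $1/R\le t<2k$. There are at most $B$ scales. A derivation $T$ has scale $t$ if $t/2<\langle D(T)\rangle\le t$.

A *cell* is a triple $(v,t,b)$, where $v$ is a node, $t$ is a scale and $b\in(\sigma t\mathbb Z)^k\cap[-t,t]^k$. It stands for the task of deriving $v$ with a budget of about $b$.

An *option* of scale $s$ is a vector $a\in(\delta s\mathbb Z)^k\cap[0,s]^k$ with $\langle a\rangle>s/2$. For every node $u$, the triple $(u,s,a)$ is then a cell.

For each pair of scales $s<t$ we define a step $\rho$. The pair is *coarse* if some power of two $\rho>\sigma t$ satisfies $4k\rho^2\le\sigma ts$, and then we take the largest such $\rho$. Otherwise the pair is *fine* and $\rho=\sigma t$. Put $h=2k\rho$. The definition gives

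$$\text{coarse:}\quad \rho\le\frac{s}{4k},\quad \frac{st}{\rho^2}<\frac{16k}{\sigma};\qquad\qquad \text{fine:}\quad s<16k\rho . \tag{2}$$

For both kinds of pair,

$$\rho\le t\sqrt\sigma,\qquad \rho\min(\rho,s)\le\sigma ts. \tag{3}$$

In particular $h\le t$, and $t$ is a multiple of $\rho$.

Let $f$ be a vector with $0\le f_i\le2\min(\rho,s)$ for all $i$. The *random step* $X_f$ equals $h\mathbf e_i$ with probability $f_i/h$, for $i=1,\dots,k$, and equals $0$ otherwise. These probabilities add up to at most $1$, and $\mathbb E X_f=f$.

**Lemma 2.** *Let $\psi$ be a linear form with $|\psi(\mathbf e_i)|\le2$ for all $i$, and let $0<\theta\le B/(\delta t)$. Then*

$$\mathbb E\exp(\theta\psi(X_f))\le\exp\big(\theta(\psi(f)+\delta s/2)\big).$$

*Proof.* By (1) and (3), $|\theta h\psi(\mathbf e_i)|\le4k\sqrt\sigma B/\delta\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the expectation is at most $1+\theta\psi(f)+4\theta^2h\langle f\rangle$. By (3), $h\langle f\rangle\le4k^2\sigma ts$. Therefore

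$$4\theta h\langle f\rangle\le16k^2\sigma Bs/\delta\le\delta s/B\le\delta s/2 .$$

The claim follows from $1+x\le e^x$. □

### 3.2 DP-LARAC: A Method with Local Multipliers

The algorithm computes for each cell a value $\varphi(v,t,b)\in[0,U]$, which is a multiple of $\zeta$. For grid points $b$ with a coordinate below $-t$ we put $\varphi(v,t,b)=U$. Points with a coordinate above $t$ will never be used.

**Multipliers.** In Case B let $\Gamma$ be the set of numbers in $[-U,U]$ of the form $\zeta z2^p$, with integers $p\ge0$ and $|z|\le2/\delta$. In Case A keep only the non-negative ones. Then $|\Gamma|=O(B/\delta)$.

For a multiple $y$ of $\zeta$ in $[-U,U]$, let $\mathrm{up}(y)$ be the least element of $\Gamma$ that is at least $y$. This is floating-point rounding, so

$$0\le \mathrm{up}(y)-y\le\delta|y|. \tag{4}$$

The only exception to the upper bound is $y<0$ in Case A, where $\mathrm{up}(y)=0$.

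**Local Lagrangian functions.** Fix scales $s<t$. The *corner* of an option $a$ of scale $s$ is $\lfloor a\rfloor_\rho$. For a node $u'$, a corner $q$ and $\Lambda\in(\Gamma/h)^k$, define

$$L_{u',q}(\Lambda)=\min\{\varphi(u',s,a)+\Lambda\cdot(a-q):\ a\text{ an option of scale }s\text{ with corner }q\}. \tag{5}$$

This has the form of the Lagrangian function in [20], but the minimum ranges over a single grid box.

**Splits.** Let $e$ be a binary arc with tails $(u,u')$. Let $\beta\in(\rho\mathbb Z)^k\cap[-2t,t]^k$, let $q$ be a corner, and put $x=\beta-q$. Define $\Lambda=(\lambda_1,\dots,\lambda_k)$ and the split value $S$ by

$$\lambda_i=\frac1h\,\mathrm{up}\big(\varphi(u,t,x-h\mathbf e_i)-\varphi(u,t,x)\big), \tag{6}$$

$$S(e,s,t,\beta,q)=\big\lceil c_e+\varphi(u,t,x)+L_{u',q}(\Lambda)\big\rceil_\zeta . \tag{7}$$

Let $a$ attain the minimum in (5). Since $a-q\ge0$ and $\mathrm{up}(y)\ge y$, we have

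$$S(e,s,t,\beta,q)\ \ge\ c_e+\varphi(u',s,a)+\mathbb E\,\varphi(u,t,x-X_{a-q}). \tag{8}$$

Thus a split gives budget $a$ to the second tail and a random budget of mean $\beta-a$ to the first. For coarse pairs we also define the *auxiliary entries*

$$M(e,s,t,\beta)=\min_q S(e,s,t,\beta,q).$$

**Recurrence.** The value $\varphi(v,t,b)$ is the minimum of $U$ and the following candidates, where $e$ ranges over the arcs with head $v$.

- **(T)** $c_e$, if $e$ is terminal and $\pi(W_e-b)\le8\delta t$ for all $\pi\in\Pi$.
- **(U)** $c_e+\varphi(u,t,b)$, if $e$ is unary with tail $u$.
- **(F)** $S(e,s,t,b,q)$, if $e$ is binary, the pair $s<t$ is fine and $q$ is a corner.
- **(C)** $\lceil\mathbb E\,M(e,s,t,\beta-X_{\beta-b})\rceil_\zeta$ with $\beta=\lceil b\rceil_\rho$, if $e$ is binary and the pair $s<t$ is coarse.

Each expectation is a sum of $k+1$ terms, so no random bits are needed.

**Algorithm 1** DP-LARAC

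```
Step 1: Transform the instance as in Sect. 2.
Step 2: for each scale t in increasing order do
          tabulate (5) for all s < t, all nodes, corners and multipliers
          for each grid point b in order of increasing coordinate sum do
            compute φ(v,t,b) for all nodes v, in Dijkstra's order (Case A)
              or in topological order (Case B)
            {an auxiliary entry is computed and stored when first needed}
Step 3: Among the cells (v0,t,a) such that a is an option of scale t and
          r_i^- ≤ a_i ≤ 1 + δt for all i, let z0 have the least value.
Step 4: if there is no such cell or φ(z0) > U − 3/4 then report OPT ≥ U
Step 5: else return the derivation obtained from z0 by Lemma 6.
```

**Lemma 3.** *Step 2 can be carried out in time $m\epsilon^{-2k}B^{O(k)}$. The resulting values are non-negative and satisfy the recurrence. Each auxiliary entry, and each cell of value below $U$, is attained by an expression that uses only values fixed earlier.*

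*Proof.* Fix $t$ and $b$. For a coarse pair, (2) shows that every corner satisfies $\langle q\rangle>s/2-k\rho\ge k\rho$. Also $\langle\lceil b\rceil_\rho\rangle<\langle b\rangle+k\rho$. Hence (C) uses only smaller scales and points of smaller coordinate sum. The same is true of (F) with $q\ne0$.

The remaining candidates are (U), and (F) with $q=0$. Each depends on a single unknown value $\varphi(u,t,b)$, where $u$ is the first tail of the arc. In Case B we evaluate them in topological order.

In Case A the multipliers are non-negative, so each such candidate is at least $\varphi(u,t,b)$. We repeatedly fix the node $u$ of least tentative value and then evaluate the candidates that depend on it. Values are fixed in non-decreasing order, so no later candidate is smaller than a value already fixed. This proves the recurrence and the last assertion. Non-negativity follows by induction from (8).

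We now count the work for one pair $s<t$.

- There are $O(\delta^{-k})$ options and $O((B/\delta)^k)$ multiplier vectors. Tabulating (5) therefore takes $O(\sigma^{-k})$ operations per node.
- For a coarse pair there are $O((t/\rho)^k)$ points $\beta$ and $O((s/\rho)^k)$ corners. By (2), this gives $O(\sigma^{-k})$ splits per arc.
- For a fine pair there are $O(\sigma^{-k})$ points and, by (2), $O(1)$ corners.

There are at most $B^2$ pairs. All numbers have $O(B)$ bits, and heaps and table look-ups add a factor $B^{O(1)}$. The total time is $m\sigma^{-k}B^{O(1)}$, as claimed. □

### 3.3 The Values as Lower Bounds

The next lemma takes the place of weak duality.

**Lemma 4.** *Let $T$ be a derivation of $v$ of scale $t$ with $\nu(T)$ terminal arcs. Then $a=\lceil D(T)\rceil_{\delta t}$ is an option of scale $t$, and*

$$\varphi(v,t,a)\le c(T)+(3\nu(T)-2)\zeta .$$

*Proof.* The vector $a$ is an option because $0\le d_i(T)\le t$ and $\langle a\rangle\ge\langle D(T)\rangle>t/2$. We prove the inequality by induction on the scale.

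Both orders of the tails of a binary arc are available. So we may assume that, at every binary arc of $T$, the first subderivation has the larger value of $\langle D(\cdot)\rangle$, with ties broken arbitrarily.

Follow first tails from the top. This gives derivations $T=T_0,T_1,\dots,T_p$ of nodes $u_0,\dots,u_p$, where $T_p$ is a terminal arc. If the top arc of $T_j$ is binary, its second subderivation $T'_j$ has a scale $s_j\le t/2$. Otherwise put $s_j=0$.

Let $g_j=s_j+\dots+s_p$. The $T'_j$ are disjoint and $s_j<2\langle D(T'_j)\rangle$, so $g_0\le2t$. With $\theta=B/(\delta t)$, define

$$F_j(b)=c(T_j)+3(\nu(T_j)-1)\zeta+U\sum_{\pi\in\Pi}\exp\Big(\theta\big[\pi(D(T_j)-b)+3\delta g_j-8\delta t\big]\Big).$$

We claim that

$$\varphi(u_j,t,b)\le F_j(b)\quad\text{for all }b\in(\sigma t\mathbb Z)^k\text{ with }b_1,\dots,b_k\le t. \tag{9}$$

If some $b_i<-t$, the exponent for the form $x\mapsto x_i$ is positive, so $F_j(b)\ge U$ and (9) holds. For $b\in[-t,t]^k$ we use downward induction on $j$.

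For $j=p$, either (T) applies or some exponent is positive, and (9) holds in both events. If the top arc of $T_j$ is unary, (9) follows from (U).

Now let the top arc $e$ of $T_j$ be binary, with tails $(u_{j+1},u')$. Put

$$s=s_j,\qquad a'=\lceil D(T'_j)\rceil_{\delta s},\qquad q=\lfloor a'\rfloor_\rho,\qquad f=a'-q.$$

Then $0\le f_i\le\min(\rho,s)$. Take any $\beta$ for which the split is defined, and let $x=\beta-q$. Put $y_0=\varphi(u_{j+1},t,x)$ and $y_i=\varphi(u_{j+1},t,x-h\mathbf e_i)$. In Case A replace $y_i$ by $\max(y_i,y_0)$.

By (9) for $j+1$,

$$y_0\le F_{j+1}(x),\qquad y_i\le F_{j+1}(x-h\mathbf e_i).$$

In Case A this also uses that $F_{j+1}$ is non-increasing in each coordinate.

By (4) and (6), $h\lambda_i=\kappa_i(y_i-y_0)$ for some $\kappa_i\in[1-\delta,1+\delta]$. Put $f'_i=\kappa_if_i$. Then

$$y_0+\Lambda\cdot f=\Big(1-\frac{\langle f'\rangle}h\Big)y_0+\sum_i\frac{f'_i}h\,y_i\le\mathbb E\,F_{j+1}(x-X_{f'}).$$

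Rounding the multipliers has thus only changed the probabilities of the random step. Using $a'$ in (5), and the induction hypothesis for the scale $s$, we obtain

$$S(e,s,t,\beta,q)\le c_e+c(T'_j)+(3\nu(T'_j)-1)\zeta+\mathbb E\,F_{j+1}(\beta-q-X_{f'}).$$

Each coordinate of $q+f'$ is within $2\delta s$ of the corresponding coordinate of $D(T'_j)$. Applying Lemma 2 to each exponential gives

$$S(e,s,t,\beta,q)\le c(T_j)+(3\nu(T_j)-4)\zeta+U\sum_{\pi\in\Pi}\exp\Big(\theta\big[\pi(D(T_j)-\beta)+3\delta g_j-\tfrac{\delta s}2-8\delta t\big]\Big). \tag{10}$$

For a fine pair, (9) follows from (F) and (10) with $\beta=b$.

For a coarse pair, (10) also bounds $M(e,s,t,\beta)$ for every $\beta$. Substitute this bound into (C) and apply Lemma 2 again. The random point has mean $b$, the bracket grows by $\delta s/2$, and the rounding adds at most $\zeta$. The result is $F_j(b)$. This proves (9).

Finally take $j=0$ and $b=a$. Each bracket is at most $\delta t+6\delta t-8\delta t=-\delta t$. So the exponential terms contribute at most $2kUe^{-B}\le1/(24kR)\le\zeta$. □

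### 3.4 Recovery of a Derivation

We use the word *entry* for a cell or an auxiliary entry, and write $\varphi(z)$ for the value of an entry $z$. Triples $(v,t,b)$ with a coordinate of $b$ below $-t$ count as cells of value $U$.

Each entry of value below $U$ has at most $k+1$ *outcomes*, with probabilities. They are read from the expression that attains its value in Lemma 3.

- For (T), the only outcome is the list $(e)$.
- For (U), the only outcome is $\big(e,(u,t,b)\big)$.
- For (F) and for auxiliary entries, the outcome is $\big(e,(u,t,x-X_{a-q}),(u',s,a)\big)$, in the notation of (8).
- For (C), the outcome is the auxiliary entry $(e,s,t,\beta-X_{\beta-b})$.

Thus an outcome is either one entry for the same node, or an arc together with one entry for each of its tails.

Let $j(t)\in\{1,\dots,B\}$ be the rank of $t$ among the scales in increasing order. For $\pi\in\Pi$ put $\psi_t(x)=\pi(x)+34\delta j(t)\langle x\rangle$. Define

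$$\mu_\pi(v,t,b)=\psi_t(b)+16\delta t,\qquad \mu_\pi(e,s,t,\beta)=\psi_t(\beta)+16\delta t-\delta s/2 .$$

For an arc put $\varphi(e)=c_e$ and $\mu_\pi(e)=\pi(W_e)$. Extend $\varphi$ and $\mu_\pi$ to lists and multisets by summation. In this subsection $\theta=B/(2k\delta)$.

**Lemma 5.** *Let $z$ be an entry of value below $U$, and let $O$ be its random outcome. Then $\mathbb E\,\varphi(O)\le\varphi(z)$, and for every $\pi\in\Pi$,*

$$\mathbb E\exp(\theta\mu_\pi(O))\le\exp(\theta\mu_\pi(z)).$$

*Proof.* The first inequality follows from the recurrence and (8).

For the second, note that $34kB\delta\le1$ and $t<2k$. Hence Lemma 2 applies to $\theta$ and the form $-\psi_t$.

For (T), we have $b_i\ge-8\delta t$ for all $i$, so $34\delta j(t)\langle b\rangle\ge-8\delta t$. Therefore $\mu_\pi(z)\ge\pi(b)+8\delta t\ge\pi(W_e)$.

For (U), the two sides are equal. For (C), the term $-\delta s/2$ in the auxiliary entries cancels the loss in Lemma 2.

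It remains to treat a split. Since $j(s)\le j(t)-1$ and $\langle a\rangle>s/2$,

$$\mu_\pi(u',s,a)\le\psi_t(a)-17\delta s+16\delta s=\psi_t(a)-\delta s .$$

Lemma 2 gives

$$\mathbb E\exp\big(\theta\mu_\pi(u,t,\beta-q-X_{a-q})\big)\le\exp\big(\theta[\psi_t(\beta-a)+16\delta t+\delta s/2]\big).$$

Binary arcs have delay $0$, so together these yield

$$\mathbb E\exp(\theta\mu_\pi(O))\le\exp\big(\theta[\psi_t(\beta)+16\delta t-\delta s/2]\big).$$

This is the claim for an auxiliary entry. With $\beta=b$ it also implies the claim for (F). □

**Lemma 6.** *Let $z_0$ be a cell of $v_0$ with $\varphi(z_0)\le U-3/4$. In time $m\epsilon^{-2k}B^{O(k)}$ we can compute a compressed derivation $T$ of $v_0$ such that*

$$c(T)\le\varphi(z_0)+\tfrac12,\qquad \pi(D(T))\le\mu_\pi(z_0)+2k\delta\quad\text{for all }\pi\in\Pi .$$

*Proof.* We maintain a multiset $\mathcal A$ of entries and arcs, initially $\{z_0\}$, with the potential

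$$\Psi(\mathcal A)=\varphi(\mathcal A)+\frac1{8k}\sum_{\pi\in\Pi}\exp\big(\theta[\mu_\pi(\mathcal A)-\mu_\pi(z_0)]\big).$$

Initially $\Psi\le\varphi(z_0)+1/4$. Let $J$ be the number of entries computed in Step 2. We process them in the reverse of the order in which they were fixed, and we let $\Psi$ grow by at most $1/(4J)$ each time. Then

$$\Psi\le\varphi(z_0)+\tfrac12<U \tag{11}$$

throughout. In particular, $\mathcal A$ never contains an entry of value $U$ or more.

*One step.* Suppose the current entry $z$ occurs $n\ge1$ times in $\mathcal A$, and has outcomes $O_l$ with probabilities $p_l$. We replace its copies by $n_l$ copies of $O_l$ for each $l$, where $\sum_ln_l=n$ and $n_l\ge\lfloor np_l\rfloor$. There are $O(1)$ such vectors $(n_l)$. We show that one of them does not increase $\Psi$.

Assign $\lfloor np_l\rfloor$ copies to $O_l$. This leaves $n'\le k$ copies. If $n'>0$, assign each of them independently, choosing $O_l$ with probability $p'_l=(np_l-\lfloor np_l\rfloor)/n'$. Then $\mathbb E\,n_l=np_l$, so by Lemma 5 the expectation of $\varphi(\mathcal A)$ does not grow.

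Fix $\pi$ and put $y_l=\exp(\theta\mu_\pi(O_l))$. The inequality of arithmetic and geometric means and Lemma 5 give

$$\mathbb E\prod_ly_l^{n_l}=\prod_ly_l^{\lfloor np_l\rfloor}\cdot\Big(\sum_lp'_ly_l\Big)^{n'}\le\Big(\sum_lp_ly_l\Big)^n\le\exp(n\theta\mu_\pi(z)).$$

The factor involving the $p'_l$ is absent if $n'=0$. Hence the expectation of $\Psi$ does not grow, and a suitable vector exists.

*Precision.* In the tree of replacements, the successive entries of one scale form chains. A chain meets each entry at most once, and each of its steps starts at most one chain of a smaller scale. So there are at most $(J+1)^B$ chains, and all multiplicities have $O(B^2)$ bits.

Discard every vector $(n_l)$ for which an exponent in $\Psi$ exceeds $2B$, since then $\Psi>U$. Evaluate $\Psi$ for the other vectors within an additive error of $1/(8J)$, and take the least. This takes $B^{O(1)}$ time and increases $\Psi$ by at most $1/(4J)$.

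*The result.* At the end, $\mathcal A$ contains only arcs. The numbers $n_l$ are the compressed derivation. To write it out, start from $z_0$, and at each request for an entry use one of its remaining outcomes. By induction along the processing order, every entry is requested exactly as many times as it has assigned outcomes. We obtain a derivation $T$ of $v_0$ whose multiset of arcs is $\mathcal A$.

Now (11) gives the bound on $c(T)$. It also gives

$$\pi(D(T))-\mu_\pi(z_0)\le\ln(8kU)/\theta\le2k\delta .\qquad\square$$

### 3.5 Analysis of the Algorithm

*Proof of Theorem 1.* The running time follows from Lemmas 3 and 6.

Suppose $OPT<U$. An optimal derivation has a scale and at most $kR$ terminal arcs. The option given for it by Lemma 4 is considered in Step 3. Hence

$$\varphi(z_0)\le OPT+3kR\zeta\le OPT+\tfrac14\le U-\tfrac34 .$$

So the report in Step 4 is never wrong. Moreover, the returned derivation has cost at most $OPT+3/4$. Costs are integers, so its cost is at most $OPT$.

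If $OPT\ge U$ and a derivation is returned, its cost is below $U$ and again at most $OPT$.

It remains to check the delays. Let $z_0=(v_0,t,a)$. We have $t<2k$ and $\langle a\rangle\le2k$. By Lemma 6, every $\pi\in\Pi$ satisfies

$$\pi(D(T))\le\pi(a)+68kB\delta+32k\delta+2k\delta\le\pi(a)+102kB\delta .$$

Step 3 ensures $r_i^-\le a_i\le1+2k\delta$. By (1) we get $d_i(T)\le1+\epsilon$, and in Case B also $d_i(T)\ge r_i^--\epsilon$. In Case A the lower bounds hold trivially. Undoing the division by $r_i$ shows that $T$ is $\epsilon$-feasible. □

## 4 Optimality of the Running Time

The $(\min,+)$-convolution hypothesis states that, for every $\gamma>0$, the $(\min,+)$-convolution of two integer sequences of length $n$ with entries in $[-W,W]$ cannot be computed in time $n^{2-\gamma}\log^{O(1)}W$.

Cygan et al. [6] proved that this is equivalent to the same statement for the following decision problem, which is their MaxConv UpperBound with the signs reversed. Given three such sequences $F,G,C$, indexed from $0$, decide whether

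$$F_i+G_j<C_{i+j}\quad\text{for some }i,j\text{ with }i+j<n. \tag{12}$$

**Theorem 3.** *Let $k\ge1$ be fixed, and let $\alpha,\beta\ge0$ satisfy $\alpha+\beta/(2k)<2$. Under the $(\min,+)$-convolution hypothesis, no algorithm has the guarantee of Theorem 1 and runs in time $m^\alpha\epsilon^{-\beta}B^{O(1)}$. This holds even for acyclic hypergraphs of depth three with all $r_i^-=0$. In particular, $\alpha=1$ requires $\beta\ge2k$.*

*Proof.* Let $d=\max(2,\lceil n^{1/(2k)}\rceil)$ and $P=d^k$, so that $n\le P^2=O(n)$. For $x\in\mathbb Z^k$ put $\mathrm{val}(x)=\sum_lx_ld^{\,l-1}$. Each index $i<n$ can be written uniquely as $IP+\mathrm{val}(x)$, with $0\le I<P$ and $x\in\{0,\dots,d-1\}^k$. Put $K=3W+1$ and $Q=W+kdK$.

Create a root $v_0$, nodes $f_I,g_I$ for $0\le I<P$, and nodes $p_I,p'_I$ for $0\le I\le2P-2$. Add the following arcs.

- For each $i=IP+\mathrm{val}(x)<n$, add a terminal arc at $f_I$ with delay $x$ and cost $Q+F_i-K\langle x\rangle$.
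- For each $j=IP+\mathrm{val}(y)<n$, add a terminal arc at $g_I$ with delay $y$ and cost $Q+G_j-K\langle y\rangle$.
- For each $I$ and each $z\in\{0,\dots,2d-2\}^k$ with $l=IP+\mathrm{val}(z)<n$, add a terminal arc at $p'_I$ with delay $(2d-2,\dots,2d-2)-z$ and cost $Q-C_l+K\langle z\rangle$.
- For all $I,I'<P$, add an arc with head $p_{I+I'}$ and tails $(f_I,g_{I'})$.
- For each $I$, add an arc with head $v_0$ and tails $(p_I,p'_I)$.

The binary arcs have zero cost and delay. All costs are non-negative, and $m=O(P^2)=O(n)$.

Set every upper bound to $2d-2$, and let $\epsilon=1/(2d)$ and $U=3Q$. A derivation of $v_0$ has exactly three terminal arcs. Let their vectors be $x,y,z$ and their indices $i,j,l$.

Delays are integers and $\epsilon(2d-2)<1$. So the derivation is $\epsilon$-feasible if and only if it is feasible, that is, if and only if $x+y\le z$. Its cost is

$$3Q+F_i+G_j-C_l+K\langle z-x-y\rangle .$$

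For a feasible derivation, this is below $3Q$ exactly when $z=x+y$ and $F_i+G_j<C_l$. In that event $l=i+j$. Conversely, every pair satisfying (12) gives such a derivation.

Hence (12) holds if and only if the algorithm returns a derivation of cost below $3Q$. Since $1/\epsilon=O(n^{1/(2k)})$ and $B=O(\log(nW))$, this decides (12) in time $n^{\alpha+\beta/(2k)}\log^{O(1)}(nW)$. This contradicts the hypothesis. □

## 5 Summary and Conclusion

We showed that a fixed number $k$ of additive upper bounds can be imposed on any min-sum dynamic program with non-negative integer weights. The solution has at most optimal cost and exceeds the bounds by a factor of at most $1+\epsilon$. The running time grows by a factor $\epsilon^{-2k}$, up to polylogarithmic terms, whatever the depth of the program. For acyclic programs the method also handles lower bounds and maximization. Under the $(\min,+)$-convolution hypothesis the exponent $2k$ is optimal among near-linear algorithms, and it is already needed at depth three.

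The running time depends on the logarithms of the numerical data, so the algorithm is not strongly polynomial. The lower bound uses binary arcs and the exactness of the cost. It does not apply to ordinary paths, or to algorithms that approximate every criterion.

## References

1. V. Ashvinkumar. A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs. arXiv:2610.18337, 2026.
2. V. Ashvinkumar, A. Bernstein, and A. Karczmarz. Faster approximation algorithms for restricted shortest paths in directed graphs. In *SODA*, 2025. arXiv:2410.17179.
3. É. Bamas, S. Li, and L. Rohwedder. Randomized rounding over dynamic programs. arXiv:2511.03490, 2025.
4. A. Bernstein. Near linear time $(1+\epsilon)$-approximation for restricted shortest paths in undirected graphs. In *SODA*, 2012.
5. D. Blokh and G. Gutin. An approximation algorithm for combinatorial optimization problems with two parameters. *Australasian Journal of Combinatorics*, 14:157–164, 1996.
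6. M. Cygan, M. Mucha, K. Węgrzycki, and M. Włodarczyk. On problems equivalent to $(\min,+)$-convolution. *ACM Trans. Algorithms*, 15(1), 2019.
7. J. Esparza, S. Kiefer, and M. Luttenberger. Newtonian program analysis. *J. ACM*, 57(6), 2010.
8. A. Goel, K. G. Ramakrishnan, D. Kataria, and D. Logothetis. Efficient computation of delay-sensitive routes from one source to all destinations. In *INFOCOM*, pages 854–858, 2001.
9. R. Hassin. Approximation schemes for the restricted shortest path problem. *Math. of Oper. Res.*, 17(1):36–42, 1992.
10. M. Henzinger, S. Neumann, H. Räcke, and S. Schmid. Dynamic maintenance of monotone dynamic programs and applications. In *STACS*, 2023. arXiv:2301.01744.
11. D. E. Knuth. A generalization of Dijkstra's algorithm. *Inform. Process. Letters*, 6(1):1–5, 1977.
12. M. Künnemann, R. Paturi, and S. Schneider. On the fine-grained complexity of one-dimensional dynamic programming. In *ICALP*, 2017.
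13. H. J. Kushner and P. Dupuis. *Numerical Methods for Stochastic Control Problems in Continuous Time.* Springer, 2nd edition, 2001.
14. D. Lorenz and D. Raz. A simple efficient approximation scheme for the restricted shortest path problem. *Oper. Res. Letters*, 28:213–219, 2001.
15. R. K. Martin, R. L. Rardin, and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38(1):127–138, 1990.
16. P. Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *J. Comput. Syst. Sci.*, 37(2):130–143, 1988.
17. D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.*, 26(3):362–391, 1983.
18. L. G. Valiant, S. Skyum, S. Berkowitz, and C. Rackoff. Fast parallel computation of polynomials using few processors. *SIAM J. Comput.*, 12(4):641–644, 1983.
19. G. J. Woeginger. When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? *INFORMS J. Comput.*, 12(1):57–74, 2000.
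20. Y. Xiao, K. Thulasiraman, and G. Xue. GEN-LARAC: A generalized approach to the constrained shortest path problem under multiple additive constraints. In *ISAAC*, 2005.

## Appendix: Proof of Theorem 2

*Proof.* Let $c^*$ be the optimum. We exchange the two criteria. The delay becomes the objective of Theorem 1, with $r+1$ in the role of $U$, and the cost is constrained to an interval. Call a run *successful* if it returns a derivation of delay at most $r$. By Theorem 1, every run whose interval contains $c^*$ is successful.

*Minimization.* First test whether $c^*=0$, by minimizing the delay over the arcs of cost $0$. If $c^*\ge1$, use Case A with intervals $[0,y]$ for integers $1\le y\le U$.

The run with $y=U$ is successful. Binary search finds a successful $y$ such that either $y=1$ or the run for $y-1$ fails. In both events $y\le c^*$. The derivation returned for $y$ therefore has cost at most $(1+\epsilon)c^*$.

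*Maximization.* If $c^*=0$, a derivation of minimum delay is optimal, so we keep one as a candidate. Then use Case B with accuracy $\epsilon/2$. For each power of two $P$ with $1\le P\le U$, consider the intervals $[y,2P]$ for integers $P\le y\le2P$.

If the run for $y=P$ is successful, binary search finds a successful $y$ such that either $y=2P$ or the run for $y+1$ fails. For the value of $P$ with $P\le c^*<2P$, the first run is successful and the search ends with $y\ge c^*$. The derivation returned for this $y$ has cost at least $y-\epsilon P\ge(1-\epsilon)c^*$. We output the best candidate found.

Both procedures make $O(\log^2(2U))$ runs, which gives the stated time. □
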